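# Sparse gradients make nonconvex stationary points learnable at the parametric rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic goal of nonconvex learning is to find a point where the population gradient has norm at most $\alpha$. Convex risks require about $\alpha^{-2}$ samples, while the best published bound for general nonconvex risks in high dimensions is $\alpha^{-3}$. We close this gap for losses whose gradients have at most $s$ nonzero entries, at positions that may vary with the example and the parameter. For smooth losses, a polynomial-time method needs $\widetilde O(\sqrt s/\alpha^2)$ samples, regardless of the dimension. Without smoothness, $\widetilde\Theta(s/\alpha^2)$ samples are necessary and sufficient to get close to a point of descent slope at most $\alpha$.

## 1 Introduction

Many learning problems concern a risk $F(x)=\mathbb E_{z\sim P}f(x,z)$ that is nonconvex in the parameter $x\in\mathbb R^d$. The distribution $P$ is accessible only through $n$ samples, and the usual target is a point with $\|\nabla F(x)\|\le\alpha$.

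There are two standard routes to such a point:

1. Use fresh samples in every step. Stochastic gradient descent needs $O(\alpha^{-4})$ samples [15], and variance reduction needs $O(\alpha^{-3})$ [12].
2. Find a stationary point of the empirical risk, and show that the empirical gradients converge uniformly. This needs $\widetilde O(d/\alpha^2)$ samples [18, 22].

The exponent three is optimal in stochastic oracle models [3], but those models do not let a method keep its samples and reuse them freely. With reuse, the known lower bound is of order $\alpha^{-2}$, which is also the rate for convex risks [4, 14]. The question is when nonconvex problems admit this rate without a price polynomial in $d$.

We answer it for losses with sparse gradients, a model studied in [16]. Such losses arise from embedding tables, for example, where the model is huge but each example touches few parameters. Neither the population gradient nor the solution has to be sparse. The second route remains blocked: even with two nonzero entries per gradient, an empirical minimizer can be far from stationary until $n$ is of order $d$ (Section 6).

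**Contribution.** Suppressing the Lipschitz constant, the smoothness constant, and the initial gap, our results are the following.

- For smooth losses, a first-order method that reuses its data needs $\widetilde O(\sqrt s/\alpha^2)$ samples. The bound does not involve $d$, even logarithmically (Theorem 3.1).
- For nonsmooth losses, a regularized estimator finds a nearly stationary point from $\widetilde O(s/\alpha^2)$ samples. The guarantee extends to $\ell_1$-bounded gradients and to any gradient set of small Gaussian width (Theorem 3.2).
- Up to logarithms, the first bound is optimal in $\alpha$, and the second is optimal jointly in $s$ and $\alpha$ (Theorem 3.3).

**Paper outline.** Section 2 fixes the setting. Section 3 gives the estimators and the main results, and Section 4 collects the lemmas behind them. Section 5 discusses earlier work, Section 6 gives an example, and Section 7 concludes. All proofs are in the Appendix.

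## 2 Preliminaries of nonconvex learning and stationarity

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries. The letter $\xi$, with or without indices, denotes independent standard Gaussian vectors in $\mathbb R^d$. For a measure $Q$ and a function $h$, we set $Qh:=\int h\,dQ$. The letter $C$ denotes universal constants, and $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors.

### 2.1 Risks and samples

The loss $f:\mathbb R^d\times\mathcal Z\to\mathbb R$ is known and measurable, and $f(0,\cdot)$ is $P$-integrable. An estimator is a possibly randomized function of $n$ independent samples $S=(z_1,\dots,z_n)$ from $P$. It may evaluate each loss $f(\cdot,z_i)$ as often as it likes, and it may use the constants in the assumptions below.

### 2.2 Stationary points

To include nonsmooth risks, we measure stationarity by the *descent slope*

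$$|\nabla F|(y):=\limsup_{x\to y}\frac{(F(y)-F(x))_+}{\|x-y\|}.$$

It equals $\|\nabla F(y)\|$ wherever $F$ is differentiable. A point $x$ is *$(\alpha,r)$-stationary* if some $y$ with $\|x-y\|\le r$ satisfies $|\nabla F|(y)\le\alpha$.

For Lipschitz $F$, such a $y$ has a Clarke subgradient of norm at most $\alpha$. Our notion therefore implies both near-approximate stationarity in the sense of [19] and Goldstein stationarity in the sense of [9, 18]. If $\nabla F$ is $H$-Lipschitz, it implies $\|\nabla F(x)\|\le\alpha+Hr$.

## 3 Learning stationary points from sparse gradients

We begin with the assumptions.

**Assumption 3.1 (Finite gap).** $F(0)-\inf F\le\Gamma$ for some $\Gamma\in(0,\infty)$.

**Assumption 3.2 (Sparsity).** For every $z$, the function $f(\cdot,z)$ is $L$-Lipschitz, and $\|\nabla f(x,z)\|_0\le s$ for almost every $x$, where $s\in\{1,\dots,d\}$.

The support of the gradient may depend on both $x$ and $z$. In particular, the gradients need not lie near a common low-dimensional subspace.

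### 3.1 Smooth losses: noisy descent with reweighted samples

**Assumption 3.3 (Smoothness).** For every $z$, the function $f(\cdot,z)$ has an $H$-Lipschitz gradient.

Our method adds Gaussian noise to the gradient steps, which limits the influence of each sample. Sparsity makes this noise cheap. To remove the remaining overfitting, we split the data into folds and reweight each fold so that it agrees with the next one. Later folds are accessed through stronger noise, so they overfit less.

Let $n\ge3$, $k:=\lceil\log_2 n\rceil$, and $m:=\lfloor n/k\rfloor$. Take $k$ disjoint folds of size $m$, with empirical measures $P_1,\dots,P_k$. For $j\in\{0,\dots,k\}$, set

$$\varepsilon_j:=\frac{2^{-j-1}}{\sqrt{\log n}},\qquad \tau:=\frac{m\varepsilon_0}{9L}\sqrt{\frac{\Gamma}{sH}},\qquad T:=\max\{m,\lceil H\tau\rceil\},$$

$$\gamma:=\frac\tau T,\qquad \sigma_j:=\frac{9L\sqrt T}{m\varepsilon_j},\qquad \eta_j:=\frac{m\varepsilon_j^2}{9TL^2}.$$

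Let $\phi(u):=\max\{-1,\min\{u,1\}\}$. Start from $x_0:=0$ and the functions $h_{1,0}=\dots=h_{k-1,0}:=0$ on $\mathcal Z$. Keep $h_{k,t}:=0$ and $a_{0,t}:=0$ throughout. For $t=0,\dots,T-1$, write $g_t(z):=\nabla f(x_t,z)$ and compute

$$
\begin{aligned}
a_{j,t}&:=P_j\bigl[(1+\phi(h_{j,t}))\,g_t\bigr], && 1\le j\le k,\\
y_{j,t}&:=a_{j+1,t}-a_{j,t}+\sigma_j\xi_{j,t}, && 0\le j<k,\\
h_{j,t+1}(z)&:=h_{j,t}(z)+\eta_j\langle g_t(z),y_{j,t}\rangle, && 1\le j<k,\\
x_{t+1}&:=x_t-\gamma y_{0,t}.
\end{aligned}\tag{1}
$$

The output $\hat x$ is uniform on $x_0,\dots,x_{T-1}$. Only the values of $h_{j,t}$ on fold $j$ are needed, so the method stores one scalar per sample and evaluates at most $nT$ gradients.

**Theorem 3.1 (Dimension-free rate for smooth losses).** *Under Assumptions 3.1, 3.2, and 3.3, the method (1) satisfies*

$$\mathbb E\|\nabla F(\hat x)\|^2\le 200\,\lceil\log_2n\rceil^2\,\frac{L\bigl(L+\sqrt{sH\Gamma}\bigr)}{n}.$$

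For constant $L$, $H$, and $\Gamma$, the method needs $\widetilde O(\sqrt s/\alpha^2)$ samples and $O(n^2)$ gradient evaluations. Up to logarithms, this improves on $\alpha^{-3}$ whenever $s\ll\alpha^{-2}$, however large $d$ is. The proof is in Appendix A.2.

### 3.2 Nonsmooth losses: recentered regularization

Our second result drops smoothness and needs only an approximate form of sparsity.

**Assumption 3.4 (Small Gaussian width).** There is a norm $\|\cdot\|_*$ with $\mathbb E\|\xi\|_*\le w$ such that $|f(x,z)-f(x',z)|\le\|x-x'\|_*$ for all $x,x',z$.

Assumption 3.2 implies Assumption 3.4 with

$$\|v\|_*=L\max_{|I|=s}\|v_I\|,\qquad w=3L\sqrt{s\log(ed/s)}.\tag{2}$$

Indeed, the gradient of a mollification of $f(\cdot,z)$ is an average of $s$-sparse vectors of norm at most $L$, which gives the Lipschitz bound. Gaussian concentration gives $\mathbb E\max_{|I|=s}\|\xi_I\|\le\sqrt s+\sqrt{2\log\binom ds}$. Similarly, gradients with $\ell_1$-norm at most $B$ are covered with $w=B\sqrt{2\log(2d)}$.

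Fix $r>0$ and $\beta\in(0,1/2]$. Let $M:=\lceil\log_2(2+\Gamma\sqrt n/(wr))\rceil$, and suppose that $n\ge M$. Take $M$ disjoint folds of size $\lfloor n/M\rfloor$, with empirical risks $\widehat F_0,\dots,\widehat F_{M-1}$. With the constant $C_0\ge1$ of Lemma 4.4, set

$$\mu:=\frac{4C_0w\log(2n/\beta)}{\sqrt{\lfloor n/M\rfloor}},\qquad R_j:=\frac{2^{-j}\Gamma}{\mu}.$$

Starting from $x_0:=0$, compute for $j=0,\dots,M-1$

$$x_{j+1}\in\operatorname*{arg\,min}_{\|x-x_j\|\le R_j}\Bigl\{\widehat F_j(x)+\mu\sum_{i=0}^j\|x-x_i\|\Bigr\}.\tag{3}$$

**Theorem 3.2 (Rate for nonsmooth losses).** *Under Assumptions 3.1 and 3.4, with probability at least $1-\beta$, there is a point $y$ with $\|y-x_M\|\le r$ such that*

$$F(y)\le F(x)+\alpha\|x-y\|\quad\text{for all }x\in\mathbb R^d,\qquad\text{where}\quad \alpha:=\frac{CwM^{3/2}\log(2n/\beta)}{\sqrt n}.$$

*In particular, $x_M$ is $(\alpha,r)$-stationary.*

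The gap $\Gamma$ and the radius $r$ enter only through logarithms. For smooth risks, choosing $r=w/(H\sqrt n)$ bounds the gradient at $x_M$ itself, with logarithmic dependence on $H$.

The estimator requires global minimization, so the theorem is a statistical guarantee. Some computational cost is unavoidable here: even without sampling noise, local oracle methods need exponentially many queries in the dimension to find nearly stationary points of general Lipschitz functions [19]. The proof is in Appendix A.3.

### 3.3 Optimality

**Theorem 3.3 (Lower bounds).** *Let $1\le s\le d$ and $0<\alpha\le L/42$.*

1. *Let $r>0$ and $\Gamma\ge42\alpha r$. There are a loss and finitely many distributions satisfying Assumptions 3.1 and 3.2 such that any estimator that is $(\alpha,r)$-stationary with probability at least $3/4$ under each of them needs $n\ge sL^2/(22000\,\alpha^2)$.*
2. *Let $H\Gamma\ge2\alpha^2$. There are a loss and two distributions satisfying Assumptions 3.1, 3.2, and 3.3 such that any estimator with $\|\nabla F(\hat x)\|\le\alpha$ with probability at least $3/4$ under both needs $n\ge L^2/(70\,\alpha^2)$.*

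The condition in the first part is necessary up to the constant: if $\Gamma\le\alpha r$, the origin is already $(\alpha,r)$-stationary by Ekeland's principle [11]. The second part is standard (compare [4, 14]) and is included for completeness. The proof is in Appendix A.4.

**Corollary 3.4 (Sample complexity).** *Consider success probability $3/4$ and the parameter ranges of Theorem 3.3.*

1. *Under Assumptions 3.1 and 3.2, the minimax sample complexity of $(\alpha,r)$-stationarity is $\widetilde\Theta(sL^2/\alpha^2)$.*
2. *Under Assumptions 3.1, 3.2, and 3.3 with fixed $s,L,H,\Gamma$, the minimax sample complexity of $\|\nabla F(\hat x)\|\le\alpha$ lies between constant multiples of $\alpha^{-2}$ and $\alpha^{-2}\log^2(e+1/\alpha)$, uniformly in $d$.*

The corollary follows from the three theorems, Display (2), and Markov's inequality.

**Remark 3.5 (Scope).** For smooth losses, we determine the exponent of $\alpha$ but do not show that the factor $\sqrt s$ is necessary. The lower bound of order $s/\alpha^2$ concerns the descent slope. It does not apply to the weaker Clarke and Goldstein notions, although our upper bound does.

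## 4 Technical results

The first three lemmas concern Theorem 3.1 and hold under its assumptions.

**Lemma 4.1 (Cost of noise).** *For all $x\in\mathbb R^d$ and $\sigma\ge0$,*

$$\mathbb EF(x+\sigma\xi)\le F(x)+sH\sigma^2/2.$$

Smoothness alone would give $d$ in place of $s$. The improvement holds because sparse gradients have sparse derivatives. Taheri and Lederer [25, proof of Lemma 4.1] use this fact for analytic log-densities; Appendix A.5 proves the version we need for Lipschitz gradients.

Next, call $Y:=(y_{j,t})_{j,t}$ the *transcript* of (1). The point $x_t$ and the functions $g_t$ and $h_{j,t}$ are determined by the transcript before time $t$. Let $Q_S$ be the law of $Y$ given the data $S$.

**Lemma 4.2 (Stability).** *Let $S'$ differ from $S$ in one sample of fold $j$, and let $\Lambda:=(dQ_{S'}/dQ_S)(Y)$ with $Y\sim Q_S$. Then*

$$\mathbb E(\Lambda-1)^2\le2\varepsilon_j^2\qquad\text{and}\qquad\mathbb E(\Lambda-2)_+^2\le4e^{-1/(5\varepsilon_j^2)}.$$

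This is the usual composition calculation for Gaussian noise (compare [8]); see Appendix A.6.

**Lemma 4.3 (Gradient error under reuse).** *The method (1) satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|a_{1,t}-\nabla F(x_t)\|^2\le\frac{100\,kL^2}{m}.$$

Thus, on average and up to a logarithm, the reweighted fold is as accurate as a fresh batch in every step. The proof is in Appendix A.7.

The last lemma calibrates the tuning parameter in (3). It involves only function values, which is why the failure of uniform convergence for gradients does no harm.

**Lemma 4.4 (Local empirical process).** *Suppose Assumption 3.4 holds, and let $\widehat F$ be the empirical risk of $m$ independent samples. There is a universal $C_0\ge1$ such that, for any fixed $c\in\mathbb R^d$, $R>0$, and $\beta\in(0,1/2]$, with probability at least $1-\beta$,*

$$\sup_{\|x-c\|\le R}\bigl|(\widehat F-F)(x)-(\widehat F-F)(c)\bigr|\le\frac{C_0wR\log(2m/\beta)}{\sqrt m}.$$

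The proof is in Appendix A.8.

## 5 Related work

Foster et al. [14] distinguish the sample complexity of stationarity from its oracle complexity and obtain $\widetilde\Theta(\alpha^{-2})$ for convex risks. For nonconvex risks, uniform convergence of gradients gives this exponent with a factor $d$ [22], and without that factor for smooth generalized linear models [13]. For Goldstein stationarity, the known bounds are $O(\Gamma L^2/(r\alpha^3))$ [9] and $\widetilde O(dL^2/\alpha^2)$ [18]. Theorem 3.2 replaces $d$ by $s\log(ed/s)$ in the latter and reaches a stronger notion of stationarity. Recent work on nonsmooth convex risks also shows that empirical minimizers can fail to be stationary [2].

Ghazi et al. [16] study sparse gradients under differential privacy. Their nonconvex guarantee concerns the empirical gradient and has order $n^{-1/4}$ in high dimensions. That the cost of Gaussian noise is governed by the trace of the Hessian is known from [21, 26]. The analysis in [26] concerns the empirical risk and assumes that one fixed matrix of small trace dominates all Hessians. Lemma 4.1 needs no such matrix.

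Noise as a protection for reused data, and holdout sets that check a training set, come from adaptive data analysis [6, 10]. The general guarantees there require a stability level of order $\alpha$, which would cost another factor $1/\alpha$ in our setting. The corrections in (1) are related to private multiplicative weights [17], and the expression of overfitting as a covariance with a likelihood ratio appears in [23]. Lemma 4.3 combines these ideas across folds, so that a stability level of order $1/\sqrt{\log n}$ suffices.

The accumulated penalties in (3) follow the variational principles of Ekeland [11] and Borwein and Preiss [7]. Their counterpart in convex optimization is recursive regularization [1, 14]. The narrow descent cones in our lower bound adapt a construction of Kornowski and Shamir [19]. We use exponentially many disjoint cones and hide the relevant one in the sampling noise.

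## 6 Toy example

Sparsity does not by itself make empirical stationary points generalize. Let $x=(u,v_1,\dots,v_D)$, let $z$ be uniform on $\{1,\dots,D\}$, and set

$$f(x,z):=-\cos u-\sin u\,\sin v_z.$$

Assumptions 3.1, 3.2, and 3.3 hold with $s=2$ and absolute constants $L$, $H$, and $\Gamma$.

One global minimizer of the empirical risk has $u=\pi/4$, has $v_z=\pi/2$ for every observed $z$, and is zero elsewhere. Its empirical gradient vanishes. However, if $n\le D/2$, then at this point

$$\partial_uF\ge\frac{1-n/D}{\sqrt2}>\frac13.$$

Uniform convergence of gradients therefore needs order $D$ samples. In contrast, Theorem 3.1 gives an expected gradient norm of $O(\log n/\sqrt n)$ for every $D$.

## 7 Conclusion

With sparse gradients, stationary points of nonconvex risks can be learned at the rate $n^{-1/2}$, up to logarithms. For smooth losses, the rate is attainable in polynomial time and is free of the dimension. For nonsmooth losses, the sample complexity is linear in the sparsity. The optimal dependence on $s$ in the smooth case, and an efficient method for gradients that are only $\ell_1$-bounded, are left for future work.

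## Appendix A: Auxiliary results and proofs

### A.1 Auxiliary results

We use four standard facts.

**(F1) Dual Sudakov inequality** [20, Section 3.3]. If $\mathbb E\|\xi\|_*\le w$, a Euclidean ball of radius $R$ has a $u$-net in $\|\cdot\|_*$ with at most $\exp(Cw^2R^2/u^2)$ points.

**(F2) Entropy bound.** Let $\mathcal H\ni0$ be a class of functions bounded by $b$, with finite covering numbers $N(u)$ in the supremum norm. Let $\widehat P$ be the empirical measure of $m$ independent samples from $P$. For any fixed $a\in(0,b]$, with probability at least $1-\beta$,

$$\sup_{h\in\mathcal H}|(\widehat P-P)h|\le C\Bigl(a+\frac1{\sqrt m}\int_a^b\sqrt{\log N(u)}\,du+b\sqrt{\frac{\log(2/\beta)}m}\Bigr).$$

This is Dudley's bound in the truncated form of [24], combined with symmetrization and the bounded differences inequality.

**(F3) Spherical caps** [5, Lemma 2.2]. For a unit vector $v\in\mathbb R^s$, the cap $\{u:\langle u,v\rangle\ge1/2\}$ has normalized measure at most $e^{-s/8}$ on the unit sphere.

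**(F4) Fano's inequality.** If a test identifies each of $N\ge2$ distributions $Q_1,\dots,Q_N$ with probability at least $3/4$, then for every distribution $Q_0$,

$$\max_{1\le i\le N}\mathrm{KL}(Q_i\|Q_0)\ge\mathrm{kl}(3/4,1/N),$$

where $\mathrm{kl}$ is the binary relative entropy. We have $\mathrm{kl}(3/4,1/2)>0.13$ and $\mathrm{kl}(3/4,1/N)\ge\frac34\log N-0.563$. Hence $\mathrm{kl}(3/4,1/N)\ge(\log N)/6$ for all $N\ge2$.

### A.2 Proof of Theorem 3.1

We split each step into its gradient part and its noise part. Since $F$ is $H$-smooth and $\gamma\le1/H$,

$$
\begin{aligned}
F(x_t-\gamma a_{1,t})&\le F(x_t)-\gamma\langle\nabla F(x_t),a_{1,t}\rangle+\frac\gamma2\|a_{1,t}\|^2\\
&=F(x_t)-\frac\gamma2\|\nabla F(x_t)\|^2+\frac\gamma2\|a_{1,t}-\nabla F(x_t)\|^2.
\end{aligned}
$$

We have $x_{t+1}=x_t-\gamma a_{1,t}-\gamma\sigma_0\xi_{0,t}$, and $\xi_{0,t}$ is independent of $(x_t,a_{1,t})$. By Lemma 4.1, the noise increases the expected risk by at most $sH\gamma^2\sigma_0^2/2$.

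We now sum over $t$, use Assumption 3.1 and Lemma 4.3, and insert the parameters to obtain

$$
\begin{aligned}
\mathbb E\|\nabla F(\hat x)\|^2&\le\frac{2\Gamma}{\tau}+sH\gamma\sigma_0^2+\frac{100kL^2}m\\
&=\frac{(18+9)L\sqrt{sH\Gamma}}{m\varepsilon_0}+\frac{100kL^2}m.
\end{aligned}
$$

The claim follows from $1/\varepsilon_0=2\sqrt{\log n}\le2k$ and $m\ge n/(2k)$. ∎

### A.3 Proof of Theorem 3.2

We show that every round halves a bound on the suboptimality of a penalized population risk.

The point $x_j$ is independent of the fold that defines $\widehat F_j$. We can therefore apply Lemma 4.4 conditionally on $x_j$, with failure probability $\beta/M$. By a union bound, with probability at least $1-\beta$,

$$\sup_{\|x-x_j\|\le R_j}\bigl|(\widehat F_j-F)(x)-(\widehat F_j-F)(x_j)\bigr|\le\frac{\mu R_j}4\quad\text{for all }j<M.\tag{4}$$

We work on this event. Define $G_j(x):=F(x)+\mu\sum_{i<j}\|x-x_i\|$. We claim that

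$$G_j(x_j)\le\inf G_j+\mu R_j\qquad\text{for }j=0,\dots,M.\tag{5}$$

For $j=0$, this is Assumption 3.1. Suppose that (5) holds for some $j$. If $\|x-x_j\|>R_j$, then

$$G_{j+1}(x)>\inf G_j+\mu R_j\ge G_j(x_j)=G_{j+1}(x_j).$$

Hence the continuous function $G_{j+1}$ attains its global minimum at a point $y_j$ with $\|y_j-x_j\|\le R_j$.

If $j<M$, the point $y_j$ is feasible in (3). We compare the objective values of $x_{j+1}$ and $y_j$ and apply (4) to both points. This gives

$$G_{j+1}(x_{j+1})\le G_{j+1}(y_j)+\frac{\mu R_j}2=\inf G_{j+1}+\mu R_{j+1},$$

which completes the induction.

Now take $y:=y_M$. Since $\mu\ge w/\sqrt n$, the choice of $M$ gives $\|y-x_M\|\le R_M\le r$. Since $y$ minimizes $G_{M+1}$, the triangle inequality gives

$$F(y)\le F(x)+(M+1)\mu\|x-y\|\qquad\text{for all }x.$$

Finally, $\lfloor n/M\rfloor\ge n/(2M)$ implies $(M+1)\mu\le CwM^{3/2}\log(2n/\beta)/\sqrt n$. ∎

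### A.4 Proof of Theorem 3.3

*Part 1: Construction.* The loss will depend only on the first $s$ coordinates, so its gradients are $s$-sparse. Projecting onto these coordinates preserves the descent slope and does not increase distances. We may thus assume $d=s$.

Let $V$ be a maximal set of unit vectors with pairwise inner products at most $1/2$. The caps around its elements cover the sphere, so (F3) gives $|V|\ge e^{s/8}$. In particular, $|V|\ge2$. For $v\in V$, define

$$c_v(x):=\langle v,x\rangle-0.9\|x\|,\qquad\psi_v(x):=\min\{c_v(x)_+,\,2r\}.$$

The cones $\{c_v>0\}$ are pairwise disjoint, because a common point of two cones would satisfy $1.8\|x\|<\langle v+v',x\rangle\le\sqrt3\|x\|$. On the cone of $v$,

$$\|\nabla c_v(x)\|^2=1.81-1.8\langle v,x\rangle/\|x\|<0.19.$$

Set $\theta:=21\alpha/L\le1/2$. For $z\in\{-1,1\}^V$, let

$$f(x,z):=L\Bigl(\frac{\theta\|x\|}{20}-\sum_{v\in V}z_v\psi_v(x)\Bigr).$$

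This function is Lipschitz, and its gradient has norm at most $L(1/40+\sqrt{0.19})\le L$ almost everywhere. Assumption 3.2 follows.

Under $P^v$, let the coordinates of $z$ be independent, with mean $\theta$ at $v$ and mean zero elsewhere. The risk is

$$F_v(x)=L\theta\bigl(\|x\|/20-\psi_v(x)\bigr).$$

It satisfies $F_v(0)-\inf F_v\le2L\theta r=42\alpha r\le\Gamma$.

*Part 1: Stationary points reveal $v$.* Let $c_v(y)<2r$. In a neighborhood of $y$,

$$F_v(x)=L\theta\min\bigl\{\|x\|/20,\ 0.95\|x\|-\langle v,x\rangle\bigr\}.$$

The descent slope of a minimum is at least that of each active function. The second function decreases at rate at least $1/20$ in the direction $v$, at every point. The first has slope $1/20$ except at the origin, where the second is also active. Thus $|\nabla F_v|(y)\ge L\theta/20>\alpha$.

Every point of slope at most $\alpha$ therefore satisfies $c_v\ge2r$. Since $c_v$ is $1.9$-Lipschitz, every $(\alpha,r)$-stationary point lies in $\{c_v>0\}$. The cones are disjoint, so the estimator identifies $v$ with probability at least $3/4$.

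*Part 1: Testing.* Let $P^0$ be uniform on $\{-1,1\}^V$. Then $\mathrm{KL}(P^v\|P^0)\le\chi^2(P^v\|P^0)=\theta^2$. Applying (F4) to the $n$-fold products gives $n\theta^2\ge s/48$, that is, $n\ge sL^2/(21168\,\alpha^2)$.

*Part 2.* Let $q:\mathbb R\to\mathbb R$ have derivative $q'(u)=\max\{-L/2,\min\{Hu,L/2\}\}$. Let $u$ be the first coordinate of $x$, and set $f(x,z):=q(u)-Lzu/2$ for $z\in\{-1,1\}$. Assumptions 3.2 and 3.3 hold.

Consider the two distributions with $\mathbb Ez=\pm3\alpha/L$. Both have gap $9\alpha^2/(8H)\le\Gamma$. The derivative of the risk is $q'(u)\mp3\alpha/2$, so the sign of $u$ at a point with $\|\nabla F\|\le\alpha$ identifies the distribution. By (F4), $9n\alpha^2/L^2\ge0.13$. ∎

### A.5 Proof of Lemma 4.1

Fix $z$, and write $b_i:=\partial_if(\cdot,z)$. On each line parallel to the $i$th axis, $b_i$ is $H$-Lipschitz and hence differentiable almost everywhere. Its derivative, where it exists, vanishes at every non-isolated zero, and there are only countably many isolated zeros. Therefore

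$$\partial_ib_i\le H\,\mathbf 1\{b_i\ne0\}\qquad\text{almost everywhere}.$$

For $u>0$, differentiation under the expectation, Gaussian integration by parts, and Assumption 3.2 give

$$\frac d{du}\mathbb Ef(x+u\xi,z)=\sum_{i=1}^d\mathbb E[\xi_ib_i(x+u\xi)]=u\sum_{i=1}^d\mathbb E[\partial_ib_i(x+u\xi)]\le usH.$$

Integrating over $u\in(0,\sigma)$ and averaging over $z$ proves the claim. ∎

### A.6 Proof of Lemma 4.2

Given the data and the earlier transcript, $(y_{0,t},\dots,y_{k-1,t})$ is Gaussian with a fixed covariance. Hold the earlier transcript fixed and replace one sample of fold $j$. Among the vectors $a_{i,t}$, only $a_{j,t}$ changes. It changes by at most $4L/m$ in norm, because the weights lie in $[0,2]$.

The vector $a_{j,t}$ enters only $y_{j-1,t}$ and, if $j<k$, $y_{j,t}$. The shift $\Delta_t$ of the mean, in units of the standard deviations, thus satisfies

$$\|\Delta_t\|^2\le\frac{16L^2}{m^2}\Bigl(\frac1{\sigma_{j-1}^2}+\frac1{\sigma_j^2}\Bigr)=\frac{80L^2}{m^2\sigma_j^2}\le\frac{\varepsilon_j^2}T.$$

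Write $\xi_t$ for the stacked noise at time $t$. Then

$$\Lambda=\exp\Bigl(\sum_t\langle\Delta_t,\xi_t\rangle-\frac12\sum_t\|\Delta_t\|^2\Bigr).$$

The shifts are predictable, so $\exp\bigl(p\sum_t\langle\Delta_t,\xi_t\rangle-\frac{p^2}2\sum_t\|\Delta_t\|^2\bigr)$ has mean one. It follows that

$$\mathbb E\Lambda^p\le e^{p(p-1)\varepsilon_j^2/2}\qquad\text{for all }p\ge1.$$

Recall that $\varepsilon_j\le1/2$. The choice $p=2$ gives $\mathbb E(\Lambda-1)^2\le e^{\varepsilon_j^2}-1\le2\varepsilon_j^2$. The choice $p=1/(2\varepsilon_j^2)\ge2$ gives

$$\mathbb E(\Lambda-2)_+^2\le2^{2-p}\,\mathbb E\Lambda^p\le4\exp\Bigl(-\frac{\log2}{2\varepsilon_j^2}+\frac1{8\varepsilon_j^2}\Bigr)\le4e^{-1/(5\varepsilon_j^2)}.\qquad∎$$

### A.7 Proof of Lemma 4.3

Define

$$e_{j,t}:=a_{j,t}-Pg_t,\qquad E_j:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|e_{j,t}\|^2,$$

and note that $Pg_t=\nabla F(x_t)$. We show that $E_k\le7L^2/m$ and that $E_j\le E_{j+1}+100L^2/m$ for $1\le j<k$. Together, these bounds imply the lemma.

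Both use a change of measure. Let $z$ be the sample at a fixed position in some fold. Let $S'$ replace $z$ by an independent copy, let $Y'$ be a transcript generated from $S'$, and let $\Lambda$ be the likelihood ratio of Lemma 4.2. Whenever the expectations exist,

$$\mathbb E[\Lambda\,W(Y,S)]=\mathbb E[W(Y',S)].\tag{6}$$

Moreover, $Y'$ has the same marginal law as $Y$, and $z$ is independent of $(Y',S')$.

*Step 1: The last fold.* Let $\bar g_t:=g_t-Pg_t$, so that $\|\bar g_t\|\le2L$ and $e_{k,t}=P_k\bar g_t$. For samples $z,\tilde z$ at distinct positions of fold $k$, put $W:=\langle\bar g_t(z),\bar g_t(\tilde z)\rangle$. By (6) and independence, $\mathbb E[\Lambda W]=0$. Lemma 4.2 and $\varepsilon_k\le1/(2n)$ then give

$$\mathbb EW=\mathbb E[(1-\Lambda)W]\le4\sqrt2\,L^2\varepsilon_k\le\frac{3L^2}n.$$

Expanding $\|P_k\bar g_t\|^2$ yields $E_k\le4L^2/m+3L^2/n\le7L^2/m$.

*Step 2: A potential for the weights.* Fix $1\le j<k$, and drop the index $j$ from $h_{j,t}$, $y_{j,t}$, $\eta_j$, $\sigma_j$, and $\varepsilon_j$. Let $\Phi(u):=\int_0^u\phi$. Since $\phi$ is $1$-Lipschitz,

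$$P_j\Phi(h_{t+1})\le P_j\Phi(h_t)+\eta\bigl\langle P_j[\phi(h_t)g_t],y_t\bigr\rangle+\frac{\eta^2}2P_j\langle g_t,y_t\rangle^2.$$

By (1), we have $P_j[\phi(h_t)g_t]=e_{j,t}+(P-P_j)g_t$ and $h_T=\eta\sum_t\langle g_t,y_t\rangle$. Summing over $t$ therefore gives

$$A:=P_j\Phi(h_T)-(P-P_j)h_T\le\sum_t\Bigl(\eta\langle e_{j,t},y_t\rangle+\frac{\eta^2}2P_j\langle g_t,y_t\rangle^2\Bigr).$$

Write $y_t=D_t+\sigma\xi_{j,t}$ with $D_t:=e_{j+1,t}-e_{j,t}$. Let $\mathbb E_t$ denote expectation given the data and the transcript before time $t$. Then

$$\mathbb E_t\langle e_{j,t},y_t\rangle=\tfrac12\bigl(\|e_{j+1,t}\|^2-\|e_{j,t}\|^2-\|D_t\|^2\bigr),\qquad\mathbb E_tP_j\langle g_t,y_t\rangle^2\le L^2\bigl(\|D_t\|^2+\sigma^2\bigr).$$

The dimension does not appear, because the noise enters only through inner products with vectors of norm at most $L$. Since $T\ge m$, we have $\eta L^2\le1$, so the total coefficient of $\|D_t\|^2$ is nonpositive. Hence

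$$\mathbb EA\le\frac{\eta T}2\bigl(E_{j+1}-E_j+\eta L^2\sigma^2\bigr).\tag{7}$$

*Step 3: A lower bound on the potential.* Let $z$ be a sample of fold $j$. The function $h_T$ is determined by the transcript, so (6) gives $\mathbb E[\Lambda h_T(z)]=\mathbb E[Ph_T]$. By symmetry within the fold,

$$\mathbb EA=\mathbb E\bigl[\Phi(h_T(z))-(\Lambda-1)h_T(z)\bigr].$$

We have $\Phi(u)=\max_{|b|\le1}\{bu-b^2/2\}$. The choice $b=\min\{\Lambda-1,1\}$ is admissible because $\Lambda\ge0$. It shows that, for all $u\in\mathbb R$,

$$\Phi(u)-(\Lambda-1)u\ge-\tfrac12(\Lambda-1)^2-(\Lambda-2)_+|u|.$$

Next, $\|D_t\|=\|a_{j+1,t}-a_{j,t}\|\le4L$, and the terms $\langle g_t(z),\xi_{j,t}\rangle$ are martingale differences with variance at most $L^2$. Thus

$$\bigl(\mathbb Eh_T(z)^2\bigr)^{1/2}\le\eta L\bigl(4LT+\sigma\sqrt T\bigr).$$

Set $\nu:=1/(10\varepsilon^2)$. Lemma 4.2 and the Cauchy–Schwarz inequality now yield

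$$\mathbb EA\ge-\varepsilon^2-2e^{-\nu}\eta L\bigl(4LT+\sigma\sqrt T\bigr).\tag{8}$$

*Step 4: Combining the bounds.* From (7) and (8),

$$
\begin{aligned}
E_j-E_{j+1}&\le\eta L^2\sigma^2+\frac{2\varepsilon^2}{\eta T}+16L^2e^{-\nu}+\frac{4L\sigma e^{-\nu}}{\sqrt T}\\
&=\frac{L^2}m\Bigl(9+18+16me^{-\nu}+36\sqrt{10\nu}\,e^{-\nu}\Bigr).
\end{aligned}
$$

Since $j\ge1$, we have $\nu\ge1.6\log n$ and hence $me^{-\nu}\le1$. Also, $\sqrt{10\nu}\,e^{-\nu}\le\sqrt{5/e}<1.4$ for all $\nu>0$. The bracket is therefore below $100$. ∎

### A.8 Proof of Lemma 4.4

For a unit vector $v$, conditioning on $\langle\xi,v\rangle$ and using Jensen's inequality gives $w\ge\mathbb E|\langle\xi,v\rangle|\,\|v\|_*$. Hence $\|\cdot\|_*\le2w\|\cdot\|$.

Consider the class $\mathcal H:=\{f(x,\cdot)-f(c,\cdot):\|x-c\|\le R\}$. It contains zero and is bounded by $b:=2wR$. By Assumption 3.4 and (F1), its covering numbers satisfy $\log N(u)\le Cw^2R^2/u^2$. Fact (F2) with $a=b/\sqrt m$ bounds the supremum in the lemma by

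$$\frac{CwR}{\sqrt m}\Bigl(1+\log m+\sqrt{\log(2/\beta)}\Bigr)\le\frac{C_0wR\log(2m/\beta)}{\sqrt m}.\qquad∎$$
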